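# Strongly Convex Empirical Minimization by Adding Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz, Srebro and Sridharan proved that the empirical minimizer of a $\lambda$-strongly convex, $L$-Lipschitz stochastic objective is $\mathcal{O}(L^2/(\delta\lambda n))$-suboptimal with probability $1-\delta$. They conjectured that $1/\delta$ can be replaced by $\log(1/\delta)$. This strong form of their theorem was established only in 2026, through a new concentration inequality for dependent sums. We give a short, elementary proof of it that needs no such inequality. Adding one sample and using symmetry gives the original statement in two displayed lines. Adding $p$ samples, after subtracting an affine term that makes the objective non-negative, bounds the $p$th moment and gives the strong form.

## 1 Introduction

In stochastic convex optimization one seeks a point of a convex set $\mathbf{W}$ at which

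$$F(\mathbf{w})=\mathbb{E}_\theta[f(\mathbf{w};\theta)] \tag{1}$$

is close to its minimum $F(\mathbf{w}^\star)$. The distribution of $\theta$ is seen only through an i.i.d. sample $\theta_1,\dots,\theta_n$, and the obvious candidate is the empirical minimizer

$$\hat{\mathbf{w}}=\operatorname*{argmin}_{\mathbf{w}\in\mathbf{W}}\ \frac1n\sum_{i=1}^n f(\mathbf{w};\theta_i). \tag{2}$$

Shalev-Shwartz, Srebro and Sridharan [1] (see also [2]) showed that $\hat{\mathbf{w}}$ can fail for convex Lipschitz objectives. Their main theorem says that it succeeds, at rate $1/(\delta n)$, once the objective is *strongly* convex, although uniform convergence may still fail.

That theorem is now known in two strengths. The original one, with $1/\delta$, follows from uniform stability [3], and its streamlined "replace-one" proof is textbook material [4, Chapter 13]. The strong one, with $\log(1/\delta)$, was conjectured in [1] and took eighteen years. Klochkov and Zhivotovskiy [5], building on [6, 7], came within a factor $\log n$, and Nguyen-Cung and Nguyen [8, 9] removed that factor. These proofs all pass through a concentration inequality that applies to every uniformly stable algorithm, and most of their difficulty lies there.

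We prove both forms from the definitions with one device: enlarge the sample, and compare $\hat{\mathbf{w}}$ with the minimizer for the enlarged sample. That minimizer is close to $\hat{\mathbf{w}}$, and it treats old and new points symmetrically.

The gain differs between the two forms. For the $1/\delta$ form alone (Section 3) it is modest. The argument takes fewer steps than those of [1, 4], but it is classical leave-one-out reasoning, and we claim no new idea for it. The substantial simplification is the proof of the strong form (Section 4), which implies the original one. Its probabilistic content is the expansion of two $p$th powers, followed by the inequalities of Minkowski and Markov.

That proof joins two earlier ideas. Carmon, Livni and Yehudayoff [10] split a convex objective into a linear part and a non-negative Bregman remainder. They control the remainder on a net, at a cost that grows with the dimension. Computing the $p$th moment of a risk with $p$ fresh points is a technique from scenario optimization [11] and stable sample compression [12]. Our observation is that the first idea supplies the non-negativity that the second requires. We have not seen the two combined before.

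## 2 Setup and Background

Throughout, $\mathbf{W}$ is a non-empty, closed, bounded, convex and separable subset of a real Hilbert space. This includes the compact domains of [1]. Each $f(\mathbf{w};\cdot)$ is measurable and integrable. Except in Section 5, each $f(\cdot;\theta)$ is $L$-Lipschitz and $\lambda$-strongly convex on $\mathbf{W}$, with $\lambda>0$. No differentiability is assumed, and minimizers may lie on the boundary. We write $f_i=f(\cdot;\theta_i)$, take $\delta\in(0,1)$, and use natural logarithms.

Recall that $G$ is *$\mu$-strongly convex* if, for all $\mathbf{w},\mathbf{v}\in\mathbf{W}$ and $\alpha\in[0,1]$,

$$G(\alpha\mathbf{w}+(1-\alpha)\mathbf{v})\le\alpha G(\mathbf{w})+(1-\alpha)G(\mathbf{v})-\tfrac{\mu}{2}\alpha(1-\alpha)\|\mathbf{w}-\mathbf{v}\|^2 .$$

When $\mathbf{v}$ minimizes $G$, the left side is at least $G(\mathbf{v})$. Rearranging, dividing by $\alpha$ and letting $\alpha\to0$ gives

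$$\tfrac{\mu}{2}\|\mathbf{w}-\mathbf{v}\|^2\le G(\mathbf{w})-G(\mathbf{v})\qquad\text{for all }\mathbf{w}\in\mathbf{W}. \tag{3}$$

All minima below are attained, since $\mathbf{W}$ is weakly compact and the functions are convex and continuous. By (3), the minimizer of a random strongly convex function is unique. It is also measurable, being a limit of near-minimizers chosen from a countable dense set.

### Known Guarantees

These are the two forms of the theorem. Neither is used in our proofs.

**Theorem 1.** *[1, Theorem 5] With probability at least $1-\delta$,*

$$F(\hat{\mathbf{w}})-F(\mathbf{w}^\star)\le\mathcal{O}\left(\frac{L^2}{\delta\lambda n}\right).$$

**Theorem 2.** *[9] With probability at least $1-\delta$,*

$$F(\hat{\mathbf{w}})-F(\mathbf{w}^\star)\le\mathcal{O}\left(\frac{L^2\log(e/\delta)}{\lambda n}\right).$$

Since $\log(e/\delta)\le1/\delta$, the second contains the first.

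We know of two earlier routes to Theorem 2, and both need a sharp moment inequality for sums of weakly dependent terms. In [9] that inequality is obtained from the Hoeffding decomposition, a weak-type $(1,1)$ estimate, Marcinkiewicz interpolation and duality. In [8] it is proved on the discrete cube, by counting fixed points of a random map, and then transferred to general product spaces. Either way, a further reduction is needed to reach the sub-optimality of $\hat{\mathbf{w}}$, such as the one in [5], which uses resampling, conditional centering and Bernstein's inequality.

## 3 One Extra Sample

We start with the expectation, where the device is easiest to see.

**Theorem 3.** *Let $f(\mathbf{w};\theta)$ be $\lambda$-strongly convex and $L$-Lipschitz in $\mathbf{w}$, and put $\beta=\frac{2L^2}{\lambda(n+1)}$. Then $\mathbb{E}[F(\hat{\mathbf{w}})]-F(\mathbf{w}^\star)\le\beta$, and with probability at least $1-\delta$,*

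$$F(\hat{\mathbf{w}})-F(\mathbf{w}^\star)\le\frac{2L^2}{\delta\lambda(n+1)} .$$

*Proof.* Draw one more independent point $\theta_{n+1}$, and let $\mathbf{v}$ minimize $G=f_1+\dots+f_{n+1}$. By (3), and because $\hat{\mathbf{w}}$ minimizes the sum of the first $n$ terms,

$$\tfrac{\lambda(n+1)}{2}\|\hat{\mathbf{w}}-\mathbf{v}\|^2\le G(\hat{\mathbf{w}})-G(\mathbf{v})\le f_{n+1}(\hat{\mathbf{w}})-f_{n+1}(\mathbf{v})\le L\|\hat{\mathbf{w}}-\mathbf{v}\| .$$

Comparing the two ends gives $L\|\hat{\mathbf{w}}-\mathbf{v}\|\le\beta$. Now $\hat{\mathbf{w}}$ is independent of $\theta_{n+1}$, while $\mathbf{v}$ is symmetric in all $n+1$ points, so

$$\mathbb{E}[F(\hat{\mathbf{w}})]-\beta=\mathbb{E}[f_{n+1}(\hat{\mathbf{w}})]-\beta\le\mathbb{E}[f_{n+1}(\mathbf{v})]=\frac{\mathbb{E}[G(\mathbf{v})]}{n+1}\le\frac{\mathbb{E}[G(\mathbf{w}^\star)]}{n+1}=F(\mathbf{w}^\star).$$

Apply Markov's inequality to $F(\hat{\mathbf{w}})-F(\mathbf{w}^\star)\ge0$. □

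This proves Theorem 1. The first display is the usual stability calculation [1, 3]. The second is the leave-one-out symmetry argument, as used for instance in [13, 14]. Arranged this way, the proof needs a single auxiliary minimizer, and it bypasses both the generalization gap of $\hat{\mathbf{w}}$ and the lemma relating that gap to stability.

## 4 Several Extra Samples, and Logarithmic Confidence

One fresh point represents a mean, and a product over $p$ fresh points represents its $p$th power. Inequalities can be multiplied if the factors are non-negative, so we first arrange this by subtracting an affine function from each objective.

**Theorem 4.** *Let $f(\mathbf{w};\theta)$ be $\lambda$-strongly convex and $L$-Lipschitz in $\mathbf{w}$. For all integers $n,p\ge1$,*

$$\Big(\mathbb{E}\big[(F(\hat{\mathbf{w}})-F(\mathbf{w}^\star))^p\big]\Big)^{1/p}\le\frac{6pL^2}{\lambda n}. \tag{4}$$

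*Consequently, with probability at least $1-\delta$,*

$$F(\hat{\mathbf{w}})-F(\mathbf{w}^\star)\le\frac{17L^2\log(e/\delta)}{\lambda n}. \tag{5}$$

The affine function comes from first-order optimality, in the following form.

**Lemma 5.** *For every $\epsilon>0$ there are a point $\mathbf{x}\in\mathbf{W}$ and a measurable vector $\xi(\theta)$, with $\mathbb{E}[\xi]=0$ and $\|\xi\|\le L$, such that for all $\mathbf{w}\in\mathbf{W}$ and all $\theta$,*

$$h(\mathbf{w};\theta):=f(\mathbf{w};\theta)-f(\mathbf{x};\theta)-\langle\xi(\theta),\mathbf{w}-\mathbf{x}\rangle+\epsilon\ \ge\ 0 . \tag{6}$$

If $f$ is differentiable and $\mathbf{w}^\star$ is interior, take $\mathbf{x}=\mathbf{w}^\star$ and $\xi(\theta)=\nabla f(\mathbf{w}^\star;\theta)$. The lemma then says only that a convex function lies above its tangent and that $\nabla F(\mathbf{w}^\star)=0$. We prove the general case after the theorem.

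*Proof of Theorem 4.* Extend the sample to $N=n+p$ independent points, and let $\mathbf{v}$ minimize $G=f_1+\dots+f_N$. As in Section 3,

$$\tfrac{\lambda N}{2}\|\hat{\mathbf{w}}-\mathbf{v}\|^2\le G(\hat{\mathbf{w}})-G(\mathbf{v})\le\sum_{i=n+1}^N\big(f_i(\hat{\mathbf{w}})-f_i(\mathbf{v})\big)\le pL\|\hat{\mathbf{w}}-\mathbf{v}\|,$$

so $\|\hat{\mathbf{w}}-\mathbf{v}\|\le2pL/(\lambda N)$. Take $h$ from (6) with $\epsilon=L^2/(2\lambda N)$. It is $2L$-Lipschitz in $\mathbf{w}$, so for every $i\le N$,

$$0\le h(\hat{\mathbf{w}};\theta_i)\le Y_i:=h(\mathbf{v};\theta_i)+\frac{4pL^2}{\lambda N}.$$

The variables $Y_1,\dots,Y_N$ are exchangeable, because $\mathbf{v}$ is symmetric in the $N$ points.

The function $H(\mathbf{w})=\mathbb{E}_\theta[h(\mathbf{w};\theta)]$ is non-negative, and it differs from $F$ by a constant because $\mathbb{E}[\xi]=0$. Hence $0\le F(\hat{\mathbf{w}})-F(\mathbf{w}^\star)=H(\hat{\mathbf{w}})-H(\mathbf{w}^\star)\le H(\hat{\mathbf{w}})$. The new points are independent of each other and of $\hat{\mathbf{w}}$, so

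$$\mathbb{E}\big[H(\hat{\mathbf{w}})^p\big]=\mathbb{E}\Big[\prod_{i=n+1}^N h(\hat{\mathbf{w}};\theta_i)\Big]\le\mathbb{E}\Big[\prod_{i=n+1}^N Y_i\Big]\le\frac1{n^p}\,\mathbb{E}\Big[\Big(\sum_{i=1}^N Y_i\Big)^p\Big]. \tag{7}$$

For the last step, expand the power. It contains $N(N-1)\cdots(n+1)\ge n^p$ products with distinct indices, all with the same expectation, and the other terms are non-negative.

It remains to bound the sum. Put $\mathbf{s}=\sum_{i=1}^N\xi(\theta_i)$. By (3) we have $G(\mathbf{v})-G(\mathbf{x})\le-\frac{\lambda N}{2}\|\mathbf{v}-\mathbf{x}\|^2$, and completing the square gives

$$\sum_{i=1}^N Y_i=G(\mathbf{v})-G(\mathbf{x})-\langle\mathbf{s},\mathbf{v}-\mathbf{x}\rangle+\big(4p+\tfrac12\big)\frac{L^2}{\lambda}\ \le\ \frac{\|\mathbf{s}\|^2}{2\lambda N}+\big(4p+\tfrac12\big)\frac{L^2}{\lambda}. \tag{8}$$

Expand $\|\mathbf{s}\|^{2p}=\langle\mathbf{s},\mathbf{s}\rangle^p$ as a sum over $2p$-tuples of indices. Each term is at most $L^{2p}$, and it has mean zero if some index occurs exactly once. Every other tuple takes its values in some set of $p$ indices, so there are at most $\binom Np p^{2p}\le(epN)^p$ of them. Therefore

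$$\mathbb{E}\big[\|\mathbf{s}\|^{2p}\big]\le(epNL^2)^p. \tag{9}$$

By (7), (8), (9) and Minkowski's inequality, the left side of (4) is at most

$$\Big(\frac{ep}{2}+4p+\frac12\Big)\frac{L^2}{\lambda n}\le\frac{6pL^2}{\lambda n}.$$

By Markov's inequality, the sub-optimality exceeds $6epL^2/(\lambda n)$ with probability at most $e^{-p}$. Choosing $p=\lceil\log(1/\delta)\rceil\le\log(e/\delta)$ gives (5). □

*Proof of Lemma 5.* We use Moreau's smoothing [15]. Let $K=L^2/\epsilon$, and let $\mathbf{x}$ minimize over $\mathbf{W}$ the convex continuous function

$$\Phi(\mathbf{y})=\mathbb{E}_\theta\Big[\min_{\mathbf{u}\in\mathbf{W}}\Big(f(\mathbf{u};\theta)+\tfrac K2\|\mathbf{u}-\mathbf{y}\|^2\Big)\Big].$$

Let $\mathbf{u}=\mathbf{u}(\theta)$ be the inner minimizer at $\mathbf{y}=\mathbf{x}$, and set $\xi=K(\mathbf{x}-\mathbf{u})$. Using the same $\mathbf{u}$ as a candidate at $\mathbf{y}=\mathbb{E}[\mathbf{u}]\in\mathbf{W}$ gives $\Phi(\mathbb{E}[\mathbf{u}])\le\Phi(\mathbf{x})-\frac K2\|\mathbf{x}-\mathbb{E}[\mathbf{u}]\|^2$. Thus $\mathbb{E}[\mathbf{u}]=\mathbf{x}$, that is, $\mathbb{E}[\xi]=0$.

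The inner objective is $K$-strongly convex. Applying (3) to it and expanding the squares,

$$f(\mathbf{w};\theta)\ge f(\mathbf{u};\theta)+\langle\xi,\mathbf{w}-\mathbf{x}\rangle+\|\xi\|^2/K . \tag{10}$$

At $\mathbf{w}=\mathbf{x}$ this yields $\|\xi\|^2/K\le f(\mathbf{x};\theta)-f(\mathbf{u};\theta)\le L\|\xi\|/K$. Hence $\|\xi\|\le L$ and $f(\mathbf{u};\theta)\ge f(\mathbf{x};\theta)-\epsilon$. Substituting the latter into (10) gives (6). □

This proves Theorem 2, and with it Theorem 1 again. The proof is consistent with the failure of uniform convergence shown in [1], since the only fluctuation it controls uniformly in $\mathbf{w}$ is the linear one, $\langle\mathbf{s},\mathbf{w}-\mathbf{x}\rangle$.

The logarithm in (5) is necessary. Take $\mathbf{W}=[-1,1]$ and $f(w;\theta)=w^2/2-\theta w$, with $\theta$ a uniform sign, so that $\lambda=1$ and $L=2$. With probability $2^{1-n}$ all the signs agree, and the sub-optimality is then $1/2$. Any bound of the form $\varphi(\delta)L^2/(\lambda n)$ must therefore have $\varphi(2^{-n})\ge n/8$.

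## 5 Regularization

In [1] the main theorem is applied to objectives that are merely convex, by adding a quadratic term. The same reduction, applied to Theorem 4, gives [1, Theorem 6] with logarithmic dependence on $\delta$ and a correspondingly adjusted $\lambda$.

**Theorem 6.** *Suppose that $\|\mathbf{w}\|\le B$ on $\mathbf{W}$ and that $f(\mathbf{w};\theta)$ is convex and $L$-Lipschitz in $\mathbf{w}$. Put $\rho=\sqrt{\log(e/\delta)/n}$ and $\lambda=6L\rho/B$. Let $\hat{\mathbf{w}}_\lambda$ minimize $\frac\lambda2\|\mathbf{w}\|^2+\frac1n\sum_{i=1}^n f_i(\mathbf{w})$ over $\mathbf{W}$. Then with probability at least $1-\delta$,*

$$F(\hat{\mathbf{w}}_\lambda)-F(\mathbf{w}^\star)\le15\,LB\sqrt{\frac{\log(e/\delta)}{n}} .$$

*Proof.* The left side never exceeds $2LB$, so we may assume $\rho\le1/6$. Then $\lambda B\le L$, and $f(\mathbf{w};\theta)+\frac\lambda2\|\mathbf{w}\|^2$ is $\lambda$-strongly convex and $2L$-Lipschitz. Its population minimum is at most $F(\mathbf{w}^\star)+\lambda B^2/2$. By (5), with probability at least $1-\delta$,

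$$F(\hat{\mathbf{w}}_\lambda)-F(\mathbf{w}^\star)\le\frac{\lambda B^2}{2}+\frac{68L^2\rho^2}{\lambda}=\Big(3+\frac{68}{6}\Big)LB\rho\le15LB\rho .$$

□

## 6 Summary

Adding $p$ points to the sample moves the empirical minimizer by at most $2pL/(\lambda n)$ and makes old and new points exchangeable. For $p=1$ this already gives the theorem as stated in [1]. For general $p$, once an approximate tangent has been subtracted from each objective, it reduces the conjectured strong form to a moment of a sum of independent vectors.

The argument uses the convexity of the individual objectives, so it does not recover the results of [8, 9] for arbitrary stable algorithms. It shows that strongly convex empirical minimization can be analyzed without them.

## References

[1] S. Shalev-Shwartz, N. Srebro, and K. Sridharan. Stochastic convex optimization. Manuscript, Toyota Technological Institute–Chicago, June 2008.

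[2] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.

[4] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[5] Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *NeurIPS*, 2021. arXiv:2103.12024.

[6] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019. arXiv:1902.10710.

[7] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020. arXiv:1910.07833.

[8] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

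[9] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

[10] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[11] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19(3):1211–1230, 2008.

[12] N. Zhivotovskiy. Optimal learning via local entropies and sample compression. In *COLT*, 2017. arXiv:1706.01124.

[13] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.

[14] T. Koren and K. Y. Levy. Fast rates for exp-concave empirical risk minimization. In *NIPS*, 2015.

[15] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.
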